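# Target-Time Best-Arm Identification at Every Round: Optimal Tracking and an Arrow of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-time best-arm identification (BAI) asks for the arm that is best at a specified time when rewards drift. It was introduced in a model where an arm ages only when it is pulled. We study it in the standard bandit protocol: there is one pull per round, rewards lie in $[0,1]$, and all $K$ arms drift on a shared clock.

Suppose that the $r$-th competitor trails the best arm by at least $\Delta_r\le 1/4$ during the $n_r$ rounds nearest the target, with both sequences nondecreasing. The drift is otherwise arbitrary. For error probability $\delta\le 1/(8K)$, we determine up to universal constants when a learner that knows these sequences can succeed. At the *end* of an experiment the governing quantity is $D_{\rm end}=\max_r n_r^{-1}\sum_{j\le r}\Delta_j^{-2}$. At the *start* it is $n_1^{-1}\sum_j\Delta_j^{-2}$, which can be $K-1$ times larger.

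Our main result is an online algorithm that knows neither the sequences nor the target. With probability $1-\delta$, it is correct at every one of the $T$ rounds at which $D_{\rm end}\log K\log(KT/\delta)$ is below a universal constant. This condition is optimal up to a constant once $T$ exceeds a fixed polynomial in $K/D_{\rm end}$. The same algorithm has a simple-regret bound at every round for arbitrary trajectories.

## 1 Introduction

Anonymous (2027) introduced target-time BAI, in which a learner must find the best arm at one moment from observations made at other moments. In that model every arm has its own stream, ordered by distance from the target, and a pull reveals the next entry. An arm that is left alone keeps its most relevant observations in reserve. The beginning and the end of an experiment are therefore the same problem, and each target receives its own budget.

A live experiment works differently. Consider a service that shows one of $K$ variants to each test visitor and must always know which variant is currently best. While it measures one variant, the others drift, and the observations it did not take are lost. Every round is a target time.

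The usual response is to choose a window long enough to examine all arms and short enough to be nearly stationary. With many arms no such window may exist. But one window should not be necessary. A distant competitor needs a large change to become best, so old data can rule it out. Only close competitors need fresh data. We show that a learner can exploit all these time scales together without knowing any of them.

Our contributions are the following.

- **An algorithm for all target times.** `League-SH` identifies the current best arm whenever, for every $r$, the cost of excluding the $r$ closest competitors fits into the time for which the $r$-th has been trailing (Theorem 3). The theorem requires only that leads persist, with larger leads persisting at least as long. Theorem 7 bounds the simple regret for arbitrary trajectories. Both results allow drift that reacts to the learner.
- **An arrow of time.** At high confidence, we characterize both ends of an experiment up to constants (Theorem 8). At the end, an online learner matches one that assigns past rounds to arms in hindsight. At the start, it can lose a factor of order $K$.
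- **Necessary logarithms.** Not knowing the margins and windows costs a factor $\log K$ in the worst case. So does not knowing the target. `League-SH` pays this factor once for both, and its condition is tight for long horizons (Theorem 9).
- **Faster rates.** For drift of at most $1/\tau$ per round, the worst-case regret per round is of order $(K/\tau)^{1/3}$. If the gaps satisfy a cubic margin condition and $\tau$ exceeds $K$ by logarithmic factors, we obtain $\widetilde O(\tau^{-1/3})$ at every round $t\ge\tau$. On the same class, the regret at the start is $\Omega(K/\tau)$ (Corollary 11).

**Notes on technical novelty.** Multiresolution duels and halving by win counts come from Anonymous (2027). Sampling arms in inverse proportion to their rank comes from Abbasi-Yadkori et al. (2018). We run all halving stages continuously, so the membership of each stage keeps changing. An arm may then face a succession of opponents, none of which stays long enough to be compared with it.

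We handle this by awarding every undecided duel to the arm that entered the stage first. Long-standing inferior opponents lose by evidence, and recent ones lose by seniority. A second argument shows that this rule cannot shelter a bad arm, and that approximation errors do not accumulate across stages.

Related work is discussed in Appendix A.

## 2 Setting

The protocol is given in Figure 1.

> There are $K\ge2$ arms and $T$ rounds. In round $t$:
>
> - The environment fixes a reward distribution on $[0,1]$, with mean $\mu_a(t)$, for each arm $a$.
> - The learner pulls one arm $a_t$ and observes a fresh draw $Y_t$ from its distribution.
> - The learner recommends an arm $\widehat i_t$. Its simple regret is $\max_a\mu_a(t)-\mu_{\widehat i_t}(t)$.
>
> In the *start* problem, the learner instead makes one recommendation after round $T$, which is evaluated against the means of round 1.

*Figure 1: Target-time BAI on a shared clock.*

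**Assumptions.** In the upper bounds, the distributions of round $t$ may depend on all earlier rounds. The lower bounds use Bernoulli rewards with means fixed in advance. Logarithms are natural unless a base is shown.

We call the learner of Figure 1 *online*. For fixed environments we also consider a stronger benchmark. A learner *with hindsight* visits the rounds in any adaptively chosen order and observes one arm of its choice in each. It makes its recommendation afterwards.

## 3 Main Results

We present the algorithm, its guarantees, and then the lower bounds. Proofs are in Appendix B.

### 3.1 Algorithm

Put
$$L=\lceil\log_2K\rceil,\qquad \Lambda=\lceil\log(2K^2T^2/\delta)\rceil,\qquad u_i=2^iL\Lambda,\qquad q_i(k)=5\sqrt{u_i/k}.$$

At the end of round $t$ the algorithm holds nested sets, called *leagues*:
$$[K]=A_L(t)\supset A_{L-1}(t)\supset\dots\supset A_0(t),\qquad |A_i(t)|=2^i\ \text{ for }i<L.$$

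The *tenure* of $a\in A_i(t)$ is the largest $k\le t$ such that $a\in A_i(s)$ for all $s\in[t-k,t]$. Each league keeps its members in a queue in order of their latest entry. An arm is *senior* to those behind it. Thus a longer tenure implies seniority, and a senior arm has a tenure at least as long.

**Algorithm 1: Seniority-Duel**

*Input:* level $i$, round $t$, and arms $a,b\in A_i(t)$.

1. For the test lengths $k=u_i,2u_i,4u_i,\dots$ that do not exceed either arm's tenure:
   - Compute
   $$\widehat d_{a,b}(t,k)=\frac{L|A_i(t)|}{k}\sum_{s=t-k+1}^{t}Y_s\,\mathbb I\{I_s=i\}\big(\mathbb I\{a_s=a\}-\mathbb I\{a_s=b\}\big).$$
   - If $|\widehat d_{a,b}(t,k)|>2q_i(k)$, return the arm that it favors. This is a win *by evidence*.
2. Return the senior arm. This is a win *by seniority*.

**Algorithm 2: League-SH**

*Input:* $K$, $T$ and $\delta\in(0,1)$. Start from arbitrary nested leagues $A_i(0)$ with arbitrary queues.

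For $t=1,\dots,T$:

1. Draw $I_t$ uniformly from $\{1,\dots,L\}$ and pull a uniformly random arm of $A_{I_t}(t-1)$.
2. For $i=L,\dots,1$:
   - Run Algorithm 1 on every pair in $A_i(t)$.
   - Rank the members by fewest losses, breaking ties by arm index.
   - Let $A_{i-1}(t)$ be the first $2^{i-1}$ arms. Delete departed arms from its queue and append newcomers in ranking order.
3. Recommend the member of $A_0(t)$.

Every level receives the same share of pulls. Members of small leagues are therefore measured often, and their duels are settled by recent data. Large leagues work more slowly and supply candidates to the small ones.

### 3.2 Analysis of Identification and Simple Regret

**Definition 1 (Profile).** A *profile* consists of margins $0<\Delta_1\le\dots\le\Delta_{K-1}\le1$ and integer windows $1\le n_1\le\dots\le n_{K-1}$.

An environment *has this profile at round* $t\ge n_{K-1}$ if there are an arm $g$ and an enumeration $c_1,\dots,c_{K-1}$ of the other arms such that
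$$\mu_g(s)-\mu_{c_r}(s)\ge\Delta_r\qquad\text{for all }r\text{ and all }s\in(t-n_r,t].$$
It has the profile *at the start* if the same holds for $s\in[1,n_r]$. Define
$$H_r=\sum_{j\le r}\Delta_j^{-2},\qquad D_{\rm end}=\max_r\frac{H_r}{n_r},\qquad D_{\rm start}=\frac{H_{K-1}}{n_1}.$$

A profile puts no bound on the speed of drift. Means can jump in every round, and the competitors can change order among themselves. Outside its window, a competitor can be far ahead of $g$.

Write
$$\bar d_{a,b}(t,k)=\frac1k\sum_{s=t-k+1}^t\big(\mu_a(s)-\mu_b(s)\big).$$
Let $\mathcal E$ be the event that $|\widehat d_{a,b}(t,k)-\bar d_{a,b}(t,k)|\le q_i(k)$ for every level, round, pair and test length allowed in Algorithm 1. Lemma 12 shows that $\mathbb P(\mathcal E)\ge1-\delta$.

For $x\in(0,1]$, let $m_i(x)$ be the shortest test length $k$ with $q_i(k)<x$. Then
$$m_i(x)\le 50\,u_i/x^2.\tag{1}$$
Finally, put $r_i=\max\{1,2^{i-2}\}$.

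**Lemma 2 (Promotion).** *Work on $\mathcal E$, and let $1\le i\le L$ and $x\in(0,1]$. Suppose that $g\in A_i(s)$ for all $s\in[s_0,t]$. Suppose also that, throughout $(s_0,t]$, arm $g$ leads all other arms by at least $x$, except for a fixed set of fewer than $r_i$ arms. Then $g\in A_{i-1}(s)$ for all $s\in[s_0+m_i(x/3),\,t]$.*

**Theorem 3 (Identification at every round).** *With probability at least $1-\delta$, `League-SH` recommends the best arm at every round at which the environment has some profile with*
$$3600\,L\Lambda\,D_{\rm end}\le1.$$

*Proof sketch.* The best arm starts in the largest league and is promoted once per level. Promotion out of level $i$ takes $O(L\Lambda2^i/\Delta_{r_i}^2)$ rounds. The promotions from level $i$ onward thus take $O(L\Lambda H_{r_i})$ rounds, which fit into the window $n_{r_i}$. The first promotions may happen while the arm is still behind its closest competitors. ∎

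**Remark 4.** If all windows equal $n$, the condition is $n\gtrsim H_{K-1}L\Lambda$. This is the usual stationary complexity up to logarithms, now valid after any unannounced change. When the windows differ, only the $r$ closest competitors are charged to the window $n_r$.

Exact identification is too much to ask when two arms are about to cross. We next allow arbitrarily small gaps.

**Definition 5 (Stability windows).** Let $w_t(x)$ be the largest $n\le t$ such that, throughout $(t-n,t]$, every pairwise difference of means is within $x$ of its value at round $t$.

Let $0\le\gamma_1\le\dots\le\gamma_{K-1}$ be the gaps of the other arms to a best arm at round $t$. For $\epsilon\in(0,1]$, put
$$x_r=\max\{\gamma_r,\epsilon\},\qquad D_t(\epsilon)=\max_r\frac{\sum_{j\le r}x_j^{-2}}{w_t(x_r/8)}.$$

The best arm may now move in and out of the smallest leagues. The next lemma shows that bad arms cannot profit from this.

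**Lemma 6 (Seniority does not protect bad arms).** *Work on $\mathcal E$. Let $g$ be a best arm at round $t$, let $\eta\in(0,1]$ and $1\le h\le L$, and put $F_i=\sum_{j=1}^i m_j(\eta)$. If $F_h\le w_t(\eta)$ and $g\in A_h(s)$ for all $s\in[t-F_h,t]$, then the simple regret at round $t$ is at most $8\eta$.*

**Theorem 7 (Simple regret at every round).** *In every environment, the following holds with probability at least $1-\delta$, simultaneously for all $t\le T$ and $\epsilon\in(0,1]$. If*
$$25600\,L\Lambda\,D_t(\epsilon)\le1,$$
*then the simple regret of `League-SH` at round $t$ is at most $\epsilon$.*

### 3.3 Lower Bounds and the Arrow of Time

We first give the learner both the profile and the target. It *succeeds* if its error probability is at most $\delta$ on every environment that has this profile at the target.

**Theorem 8 (Arrow of time).** *Fix $\delta\in(0,1/4)$ and a profile with $\Delta_{K-1}\le1/4$ and $n_{K-1}\le T$.*

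*(a) At round $T$, some online learner succeeds if $216\,D_{\rm end}\log(2K^2/\delta)\le1$. If any learner succeeds, even with hindsight, then*
$$D_{\rm end}\log\tfrac1{4\delta}\le22.$$

*(b) At the start, some online learner succeeds if $216\,D_{\rm start}\log(2K^2/\delta)\le1$. If any online learner succeeds, then*
$$D_{\rm start}\log\tfrac1{4\delta}\le44.$$

For $\delta\le1/(8K)$, the necessary and sufficient conditions agree up to universal constants. Moreover,
$$D_{\rm end}\le D_{\rm start}\le(K-1)D_{\rm end},$$
with equality on the right for equal margins and $n_r=rn_1$.

With hindsight, the start is governed by $D_{\rm end}$, by time reversal. The asymmetry therefore comes from the order of decisions. An online learner must find the close competitors before it can concentrate on them. At the end of an experiment, the observations that separate them arrive after this search. At the start, they expire during it.

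We now withhold the profile or the target.

**Theorem 9 (The logarithms are necessary).** *Let $K\ge32$, $D\in(0,1]$, $\delta\in(0,1/4)$ and $T\ge T_0:=\lceil130K\log K/D\rceil$. Call a profile easy if $D_{\rm end}\le D$. There is a universal constant $C$ for which the following hold.*

*(a) Unknown profile. Suppose that a learner, possibly with hindsight, errs at round $T$ with probability at most $\delta$ on every environment with an easy profile at $T$. Then*
$$D\log K\log\tfrac1{4\delta}\le C.$$

*(b) Unknown target. There is one easy profile with the following property. If, for every $t$, an online learner errs at round $t$ with probability at most $\delta$ on every environment with this profile at $t$, then the same inequality holds.*

*(c) All rounds together. Let $T\ge(16KT_0)^2$. Suppose that on every environment, with probability at least $1-\delta$, an online learner is correct at all rounds having an easy profile. Then*
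$$D\log K\log(T/\delta)\le C.$$

Part (c) matches Theorem 3 up to a universal constant.

The quantity in Theorem 7 is also necessary, apart from the logarithmic factors and the constant inside the window.

**Proposition 10.** *Fix $0\le\gamma_1\le\dots\le\gamma_{K-1}\le1/4$, $\epsilon\in(0,1/4]$, $\delta\in(0,1/4)$ and a nondecreasing function $w:(0,\infty)\to\{1,\dots,T\}$. Consider the environments whose sorted gaps at round $T$ are at least $(\gamma_r)$ and which satisfy $w_T\ge w$.*

*If a learner with hindsight has simple regret below $\epsilon$ at round $T$ with probability at least $1-\delta$ on each of them, then, with $x_r=\max\{\gamma_r,\epsilon\}$,*
$$\max_r\frac{\sum_{j\le r}x_j^{-2}}{w(2x_r)}\,\log\tfrac1{4\delta}\le22.$$

## 4 Rates under Lipschitz Drift

Say that the drift has *time scale* $\tau$ if every pairwise difference of means changes by at most $1/\tau$ per round. Say that a round satisfies the *margin condition* with exponent $\alpha$ if, for every $y>0$, at most $1+K(4y)^\alpha$ competitors have gap at most $y$.

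The exponent $\alpha=0$ imposes nothing, and $\alpha=1$ covers evenly spread gaps. One competitor is always allowed to be arbitrarily close.

**Corollary 11.** *Let $3\le K\le\tau\le T$, and consider drift with time scale $\tau$.*

*(a) With probability at least $1-\delta$, the following holds at every round $t\ge\tau$ that satisfies the margin condition. For $0\le\alpha<3$, the simple regret of `League-SH` is at most*
$$C_\alpha\Big[(L\Lambda/\tau)^{1/3}+(KL\Lambda/\tau)^{1/(3-\alpha)}\Big],$$
*where $C_\alpha$ depends only on $\alpha$. For $\alpha=3$ and $\tau\ge CKL\Lambda$, it is at most $C(L\Lambda/\tau)^{1/3}$, where $C$ is universal.*

*(b) In the start problem, every online learner has simple regret at least $(K-1)/(4\tau)$ with probability at least $1/8$ on some such environment. This environment satisfies the margin condition at round 1 for every $\alpha\ge0$.*

At $\alpha=0$, part (a) gives the familiar rate $(K/\tau)^{1/3}$ up to logarithms. It holds at each round, whereas interval-regret bounds (Lu et al., 2024) give it on average. For $\alpha>0$ the dependence on $K$ improves polynomially, and the algorithm is not told $\alpha$ or $\tau$.

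For a concrete separation, take $\alpha=3$, $\delta=1/K$ and $T=\tau$ equal to a large multiple of $K\log^2K$. The regret at the end is $O(K^{-1/3})$ with high probability. At the start, it is $\Omega(1/\log^2K)$ with constant probability.

## 5 Conclusion

On a shared clock, each competitor sets its own deadline for target-time identification. One online algorithm meets these deadlines at all target times together, with a logarithmic overhead that is unavoidable over long horizons. For a target at the start, the whole search must instead fit into the shortest window.

The results assume bounded rewards. The profile theorems also require margins and windows to be sorted in the same order. The algorithm takes $\delta$ as an input, its constants are not optimized, and we report no experiments. Unsorted profiles and structured arms are not treated here.

## A Related Work

**Target-time selection.** Anonymous (2027) combines multiresolution duels with Sequential Halving (Karnin et al., 2013), for one target and arm-specific streams. Our comparison of two arms through third arms, in Lemma 6, follows that paper's ranking certificate. The underlying facts about tournament scores are classical (Landau, 1953).

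Choosing a window from the data goes back to Lepski (1991). Stopping at the first significant sign appears in Balsubramani et al. (2019). Mazzetto and Upfal (2023) and Han et al. (2024) adapt to drift without having to allocate observations among arms. Sahu and Wells (2026) estimate current effects by reserving observations from every arm in each block.

**Non-stationary BAI.** Abbasi-Yadkori et al. (2018) and Xiong et al. (2024) seek the arm that is best on average over the horizon. The first of these papers uses importance weights and probabilities inversely proportional to rank. Our leagues implement a dyadic version of that rule. Zierahn et al. (2026) allow shifts common to all arms. Running halving stages concurrently also appears in hyperparameter search (Li et al., 2020).

**Tracking and regret.** Avner et al. (2012) separate the observed arm from the played arm and obtain cumulative bounds that can improve when few arms are good. Lu et al. (2024) obtain regret $\widetilde O(\sqrt{Kn})$ on every interval of length $n$, using one extra query per round. Suk (2024) gives adaptive minimax cumulative regret under smooth drift.

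Revisiting distant arms less often is an idea of Slivkins and Upfal (2008), for Brownian rewards with known volatilities. Anagnostopoulos et al. (2011) track a randomly evolving order using noiseless comparisons. Our guarantees hold at individual rounds, with noisy observations and no model of the drift.

**Lower bounds.** Reflecting one arm above the best, and summing over scales to obtain $\log K$, follow Carpentier and Locatelli (2016). Hiding a change in one of many time windows follows Garivier and Moulines (2011).

## B Omitted Proofs

### B.1 Upper Bound Analysis

We use Freedman's (1975) inequality in the following form. If $Z_1,\dots,Z_k$ are martingale differences with $|Z_s|\le1$ and conditional variances at most $p$, then
$$\mathbb P\Big(\Big|\sum_sZ_s\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2kp+2z/3}\Big).$$
When $kp\ge\lambda$, this gives
$$\mathbb P\Big(\Big|\sum_sZ_s\Big|\ge\tfrac52\sqrt{kp\lambda}\Big)\le2e^{-\lambda}.\tag{2}$$

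**Lemma 12 (Good event).** *We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, every duel at level $i$ and round $t$ has two properties.*

*(i) If $a$ beats $b$ by evidence at length $k$, then $\bar d_{a,b}(t,k)>q_i(k)$.*

*(ii) If a test length $k$ is at most both tenures and $\bar d_{a,b}(t,k)>3q_i(k)$, then the duel is decided by evidence at some length at most $k$.*

*Proof.* League sizes are deterministic. Put $p_i=1/(L|A_i|)$, so that $u_ip_i\ge\Lambda$. For a fixed level $i$ and arm $a$, the variables
$$Z_s=Y_s\,\mathbb I\{I_s=i,\ a_s=a\}-p_i\,\mu_a(s)\,\mathbb I\{a\in A_i(s-1)\}$$
are martingale differences. They are bounded by 1 and have conditional variance at most $p_i$.

Apply (2) with $\lambda=\Lambda$ to every level, every arm, and every interval whose length is a test length. There are at most $K^2T^2$ choices, so all the bounds hold with probability at least $1-\delta$.

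If $k$ is at most the tenures of $a$ and $b$, their membership indicators equal 1 throughout $(t-k,t]$. Subtracting the two sums and dividing by $kp_i$ gives
$$|\widehat d_{a,b}(t,k)-\bar d_{a,b}(t,k)|\le5\sqrt{\Lambda/(kp_i)}\le q_i(k).$$
Properties (i) and (ii) follow because the duel's threshold is $2q_i(k)$. ∎

**Proof of Lemma 2.** Put $m=m_i(x/3)$ and fix $s\in[s_0+m,t]$. The tenure of $g$ in $A_i(s)$ is at least $m$.

Let $a\ne g$ be a nonexceptional member of $A_i(s)$. Then $\bar d_{g,a}(s,k)\ge x$ for every $k\le m$. By Lemma 12(i), $a$ cannot win by evidence at any such length.

- If $a$ has tenure at least $m$, then $x>3q_i(m)$ and Lemma 12(ii) show that the duel is decided by length $m$. So $g$ wins.
- If $a$ has tenure below $m$, only lengths below $m$ are tested, and $g$ is senior. So $g$ wins again.

Hence $g$ has at most $r_i-1$ losses.

Suppose that $N$ arms each have at most $r_i-1$ losses. Counting the duels among them gives $N(N-1)/2\le N(r_i-1)$. Therefore $N\le2r_i-1\le2^{i-1}$. These arms occupy the first $N$ places in the ranking, so all of them belong to $A_{i-1}(s)$. ∎

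We also need the following bound. For any nondecreasing positive sequence $(x_r)$ and $1\le i\le L$,
$$\sum_{j=1}^i2^jx_{r_j}^{-2}\le8\sum_{r\le r_i}x_r^{-2}.\tag{3}$$
The terms $j=1,2$ contribute at most $6x_1^{-2}$. For $j\ge3$, the $j$-th term is at most $8\sum x_r^{-2}$, summed over $2^{j-3}<r\le2^{j-2}$. These ranges are disjoint and exclude $r=1$.

**Proof of Theorem 3.** Work on $\mathcal E$. Fix a round $t$ with a profile satisfying the condition, and let $g$ be its best arm. Put
$$M_i=\sum_{j=1}^im_j(\Delta_{r_j}/3),\qquad M_0=0.$$
By (1) and (3),
$$M_i\le3600\,L\Lambda H_{r_i}\le n_{r_i}\le t.$$

We show by downward induction that $g\in A_i(s)$ for all $s\in[t-M_i,t]$. This is immediate for $i=L$.

Since the profile is sorted, $g$ leads every $c_r$ with $r\ge r_i$ by at least $\Delta_{r_i}$ throughout $(t-M_i,t]$. Lemma 2 therefore carries the statement from $i$ to $i-1$. At $i=0$ it says that $\widehat i_t=g$. ∎

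**Proof of Lemma 6.** Put $v_a=\mu_g(t)-\mu_a(t)\ge0$, and call $a$ *bad* if $v_a>8\eta$. We prove the following statement for $i=h,h-1,\dots,0$.

> $(P_i)$ For every $s\in[t-F_i,t]$ and every bad $b\in A_i(s)$, we have $g\in A_i(s)$. If $i<h$, then $g$ also precedes $b$ in the ranking of $A_{i+1}(s)$.

Statement $(P_h)$ follows from the hypothesis. Assume $(P_i)$ with $i\ge1$. Put $\ell=m_i(\eta)$, and fix $s\in[t-F_{i-1},t]$ at which $A_i(s)$ contains a bad arm. Then $g\in A_i(s)$ and $[s-\ell,s]\subseteq[t-F_i,t]$.

Call a member of $A_i(s)$ *established* if its tenure is at least $\ell$. Since $F_h\le w_t(\eta)$, all pairs satisfy
$$|\bar d_{a,c}(s,k)-(v_c-v_a)|\le\eta\qquad\text{for }k\le\ell.\tag{4}$$
We record three facts.

**(F1)** *If $a$ and $c$ are established and $v_c-v_a\ge4\eta$, then $a$ beats $c$.*

By (4), $\bar d_{a,c}(s,k)\ge3\eta>3q_i(\ell)$ for every $k\le\ell$. Lemma 12 shows that the duel is decided by length $\ell$, in favor of $a$.

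**(F2)** *If $a$ and $c$ are not both established and $a$ wins by evidence, then $v_a<v_c$.*

The deciding length $k$ is below $\ell$, so $q_i(k)\ge\eta$ by the minimality of $\ell$. Lemma 12(i) gives $\bar d_{a,c}(s,k)>\eta$. Now apply (4).

**(F3)** *Let $b\in A_i(s)$ be bad. If $b$ is established, so is $g$. Otherwise $g$ is senior to $b$.*

For $i=h$ this holds because $g$ is established. For $i<h$, the first assertion follows from $(P_i)$ on $[s-\ell,s]$. For the second, let $e\in(s-\ell,s]$ be the latest entry time of $b$. By $(P_i)$, arm $g$ is present throughout $[e,s]$. Either it entered earlier, or it entered at $e$ and was appended ahead of $b$.

Now fix a bad $b\in A_i(s)$. Arm $g$ beats $b$. If $b$ is established, this follows from (F3) and (F1). Otherwise it follows from (F3) and (F2).

Next, let $c$ be any arm that beats $g$. We show that $c$ also beats $b$.

- *Both $c$ and $g$ are established.* By (F1), $v_c<4\eta$, so $v_b-v_c>4\eta$. If $b$ is established, (F1) shows that $c$ beats $b$. Otherwise $c$ is senior to $b$, and (F2) prevents $b$ from winning by evidence.
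- *They are not both established.* Since $v_g=0$, (F2) shows that $c$ won by seniority. Then $g$ is not established, for otherwise the senior arm $c$ would be established too. By (F3), no bad arm is established and $g$ is senior to every bad arm. Hence $c$ is not bad, and it is senior to $b$. As $v_c<v_b$, (F2) prevents $b$ from winning by evidence.

Thus $b$ has strictly more losses than $g$, and $g$ precedes it in the ranking. This proves $(P_{i-1})$.

Finally, $A_0(t)$ has one member, so by $(P_0)$ that member is not bad. ∎

**Proof of Theorem 7.** Work on $\mathcal E$. Fix $t$ and $\epsilon$ satisfying the condition, and let $g$ be the best arm used in Definition 5. Put
$$M_i=\sum_{j=1}^im_j(x_{r_j}/8).$$
By (1) and (3),
$$M_i\le25600\,L\Lambda\sum_{r\le r_i}x_r^{-2}\le w_t(x_{r_i}/8)\le t.$$

Let $h$ be the largest $i\in\{1,\dots,L\}$ with $\gamma_{r_i}\le\epsilon$, or $0$ if there is none.

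For $i>h$ we have $x_{r_i}=\gamma_{r_i}$. Throughout $(t-M_i,t]$, arm $g$ therefore leads all but the $r_i-1$ closest competitors by at least $7x_{r_i}/8$. Apply Lemma 2 with $x=3x_{r_i}/8$, successively for $i=L,\dots,h+1$. This gives $g\in A_h(s)$ for all $s\in[t-M_h,t]$.

If $h=0$, the recommendation is $g$. Otherwise $x_{r_j}=\epsilon$ for all $j\le h$, and Lemma 6 applies with $\eta=\epsilon/8$ and $F_h=M_h$. ∎

**Proof of the sufficient conditions in Theorem 8.** Put $\lambda=\log(2K^2/\delta)$. Run Sequential Halving in phases $i=L,\dots,1$, where phase $i$ lasts
$$k_i=\big\lceil26\cdot2^i\lambda/\Delta_{r_i}^2\big\rceil$$
rounds. Pull uniformly random active arms, and keep the $2^{i-1}$ arms with the largest total reward in the phase.

By (3), phases $i,\dots,1$ take at most $216\lambda H_{r_i}$ rounds. For part (a), schedule the phases to finish at round $T$. Phase $i$ then lies within the last $n_{r_i}$ rounds. For part (b), begin at round 1. All phases then lie within the first $n_1$ rounds.

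In both cases, the target's best arm leads all but $r_i-1$ competitors by at least $\Delta_{r_i}$ throughout phase $i$.

Multiply each phase total by the number of active arms and divide by $k_i$. By (2) and a union bound, with probability at least $1-\delta$, every difference of these estimates is within
$$5\sqrt{2^i\lambda/k_i}<\Delta_{r_i}$$
of the corresponding average gap. Since $r_i\le2^{i-1}$, the best arm survives every phase. ∎

### B.2 Lower Bound Analysis

Label the arms $0,\dots,K-1$. We use the same symbol for an environment and for the law of the learner's transcript, which includes its random seed.

For Bernoulli distributions and $q\in[1/4,3/4]$,
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\tfrac{16}3(p-q)^2.\tag{5}$$
By the chain rule, the divergence between transcript laws is the expected sum of the divergences of the observed rewards. This also holds with hindsight.

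**Lemma 13 (Testing through a third law).** *For probability laws $P,P',Q$ and any event $E$,*
$$P(E)+P'(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|P')\big).$$
*The same bound holds for randomized tests.*

*Proof.* Take densities $p,p',q$. The sum of the two error probabilities is at least $\int\min(p,p')$. By Cauchy–Schwarz, this is at least $\frac12(\int\sqrt{pp'})^2$. If both divergences are finite, Jensen's inequality gives
$$\int\sqrt{pp'}\ge\mathbb E_Q\frac{\sqrt{pp'}}q\ge\exp\big(-\tfrac12\mathrm{KL}(Q\|P)-\tfrac12\mathrm{KL}(Q\|P')\big).$$
Otherwise the claim is trivial. ∎

The case $Q=P$ is the inequality of Bretagnolle and Huber (1979).

**Lemma 14 (Raising one arm).** *Suppose that arm $a\ne0$ has constant mean $1/2-x$ under $P$, where $0<x\le1/4$. Obtain $P'$ by raising this mean to $1/2+x$ on a set $W$ of rounds.*

*Suppose that a recommendation equals $0$ under $P$ and equals $a$ under $P'$, each with probability at least $1-\delta$. Then the expected number of observations of $a$ in $W$ under $P$ is at least*
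$$\frac{\log(1/(4\delta))}{22x^2}.$$

*Proof.* Lemma 13 with $Q=P$ gives $\mathrm{KL}(P\|P')\ge\log\frac1{4\delta}$. By (5), each observation of $a$ in $W$ contributes at most $22x^2$. Other observations contribute nothing. ∎

**Proof of the necessary condition in Theorem 8(a).** Fix $r$. Let $P$ be stationary, with mean $1/2$ for arm 0, mean $1/2-\Delta_j$ for each arm $1\le j\le r$, and mean 0 for the rest. Obtain $P_j$ by raising arm $j$ to $1/2+\Delta_j$ in the last $n_r$ rounds.

All these environments have the profile at round $T$. Under $P_j$, arm 0 takes position $j$ in the enumeration and every other competitor keeps its position. The arms with mean 0 always trail by at least $1/4$.

Apply Lemma 14 and sum over $j\le r$. The last $n_r$ rounds supply only $n_r$ observations, so $H_r\log\frac1{4\delta}\le22n_r$. ∎

**Proof of the necessary condition in Theorem 8(b).** Reversing time in the preceding construction, with $r=1$, gives
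$$\Delta_1^{-2}\log\tfrac1{4\delta}\le22n_1.\tag{6}$$

Let $Q$ be stationary, with mean $1/2$ for arm 0, mean 0 for arm 1, and mean $1/2-\Delta_j$ for each $j\ge2$. For $j\ge2$, obtain $P_j^\pm$ by giving arm $j$ mean $1/2\pm\Delta_1$ in the first $n_1$ rounds and mean $1/2$ afterwards.

Both environments have the profile at the start. The worse of arms 0 and $j$ takes position 1, arm 1 takes position $j$, and the other arms keep their positions.

The two environments have different best arms, but they coincide after round $n_1$. For an online learner, the recommendation is therefore a randomized test based on the first $n_1$ rounds.

Let $N_j$ count the pulls of arm $j$ in those rounds. For the transcripts of those rounds, Lemma 13 and (5) give
$$\log\tfrac1{4\delta}\le\mathrm{KL}(Q\|P_j^+)+\mathrm{KL}(Q\|P_j^-)\le\tfrac{32}3(\Delta_j^2+\Delta_1^2)\,\mathbb E_QN_j\le22\Delta_j^2\,\mathbb E_QN_j.$$
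Divide by $\Delta_j^2$, sum over $j\ge2$ using $\sum_jN_j\le n_1$, and add (6). ∎

**Proof of Proposition 10.** Fix $r$. Use the environments $P$ and $P_j$ from the proof of Theorem 8(a), with $x_j$ in place of $\Delta_j$ and $w(2x_r)$ in place of $n_r$.

Their sorted gaps at round $T$ are at least $(x_j)$. In particular, regret below $\epsilon$ requires exact identification.

They also satisfy the window constraint. For $y<2x_r$, we have $w_T(y)\ge w(2x_r)\ge w(y)$. For $y\ge2x_r$, we have $w_T(y)=T$.

Summing Lemma 14 over $j\le r$ proves the claim. ∎

**Proof of Theorem 9.** Put $J=\lfloor\log_{16}(K/2)\rfloor\ge1$, so that $J\le\log K\le7J$. Take disjoint groups $G_1,\dots,G_J$ of arms other than 0, with $|G_i|=16^i$.

For a base $b\in\{2,4\}$, put
$$x_i=b^{\,i-J}/4,\qquad h_i=|G_i|/x_i^2.$$
Let $P$ be stationary, with mean $1/2$ for arm 0, mean $1/2-x_i$ on $G_i$, and mean 0 for the remaining arms.

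Consider raising an arm $a\in G_i$ to $1/2+x_i$ in some window. In that window it leads arm 0 and the other arms of $G_1,\dots,G_i$ by at least $x_i$. At all times it leads $G_j$, for $j>i$, by at least $x_j/2$, and it leads the remaining arms by at least $1/4$.

*(a)* Take $b=4$. Then every $h_i$ equals $h=16^{J+1}\le8K$. Put $m=\lceil2h/D\rceil\le3h/D$.

For $a\in G_i$, let $P_a$ raise $a$ in the last $m$ rounds. It has a profile in which at most $2|G_i|$ competitors have margin $x_i$ and window $m$. The others have the margins just listed and window $T$. Hence
$$D_{\rm end}\le\max\Big\{\frac{2h}m,\ \frac{4Jh+16K}T\Big\}\le D.$$
The environment $P$ also has an easy profile, with all windows equal to $T$.

Summing Lemma 14 over all arms in all groups gives $Jh\log\frac1{4\delta}\le22m$. Therefore
$$JD\log\tfrac1{4\delta}\le66.\tag{7}$$

*(b)* Take $b=2$. Then $h_{i+1}=4h_i$ and $h_J\le8K$.

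Define a profile with $|G_i|$ positions of margin $x_i/2$ and window $W_i=\lceil6h_i/D\rceil$, for each $i$. Give the remaining positions margin $1/4$ and window $N=\lceil64K/D\rceil$. This profile is easy, because $\sum_{j\le i}4h_j\le6h_i$ and $6h_J+16K\le64K$.

Note that $2N\le T$. For every $t\in(N,2N]$, the environment $P$ has this profile at $t$. So does the environment that raises $a\in G_i$ on $(t-W_i,t]$, with arm 0 taking the position of $a$.

By Lemma 14, each such window contains at least $h_i\log\frac1{4\delta}/22$ expected pulls of $G_i$ under $P$. The number of disjoint windows of this length inside $(N,2N]$ is at least
$$\frac N{2W_i}\ge\frac{ND}{14h_i}.$$
This interval contains $N$ pulls. Summing over $i$ gives $JD\log\frac1{4\delta}\le308$.

*(c)* Use the family from part (a) with horizon $T_0$. It has at most $K$ members. Put $\eta=\frac14\exp(-67/(JD))$. By the derivation of (7), every learner errs with probability greater than $\eta$ on some member. On a uniformly random member it errs with probability at least $\eta/K$.

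Concatenate $M=\lfloor T/T_0\rfloor$ independent uniformly random members, and fill any remaining rounds arbitrarily. The last round of every block has an easy profile. Conditional on the earlier blocks, an online learner errs there with probability at least $\eta/K$. Thus
$$1-\delta\le(1-\eta/K)^M,$$
which implies $M\eta/K\le2\delta$. Consequently,
$$\frac1{4\eta}\ge\frac T{16\delta KT_0}\ge\sqrt{T/\delta}.$$
Hence $JD\log(T/\delta)\le134$.

In each part, the inequality $\log K\le7J$ completes the proof. ∎

### B.3 Proof of Corollary 11

*(a)* For $t\ge\tau$ and $x\le1$, we have $w_t(x)\ge x\tau$. Therefore
$$D_t(\epsilon)\le\frac8\tau\max_r\frac1{x_r}\sum_{j\le r}x_j^{-2}.$$

For $\alpha<3$, the maximum is at most
$$\sum_jx_j^{-3}=\int_\epsilon^\infty3y^{-4}\,\#\{j:\gamma_j\le y\}\,dy\le\epsilon^{-3}+\frac{3\cdot4^\alpha}{3-\alpha}K\epsilon^{\alpha-3}.$$

For $\alpha=3$, the margin condition gives $x_j\ge\frac14((j-1)/K)^{1/3}$. Hence
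$$\sum_{j=2}^rx_j^{-2}\le48K^{2/3}(r-1)^{1/3}\le192Kx_r,$$
and the maximum is at most $\epsilon^{-3}+192K$.

In both cases, the stated regret bound, taken as $\epsilon$, satisfies the condition of Theorem 7 once the constants are large enough. If it exceeds 1, the claim is trivial.

*(b)* Put $\epsilon=(K-1)/(4\tau)\le1/4$ and $n=\lceil\epsilon\tau\rceil\le(K-1)/2$. Let $Q$ give arm 0 mean $1/2$ and all other arms mean $1/4$. Under $Q$, some arm $a\ne0$ receives at most $1/2$ expected pulls in the first $n$ rounds.

Obtain $P^\pm$ by changing its mean to
$$\mu_a(s)=\tfrac12\pm\max\Big\{0,\ \epsilon-\frac{s-1}\tau\Big\}.$$
Both environments have time scale $\tau$. At round 1, one competitor has gap $\epsilon$ and all others have gap at least $1/4$. So the margin condition holds for every $\alpha\ge0$.

The two environments have different best arms at round 1 and coincide after round $n$. On the first $n$ rounds, (5) gives
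$$\mathrm{KL}(Q\|P^+)+\mathrm{KL}(Q\|P^-)\le\tfrac12\cdot\tfrac{32}3\big(\tfrac1{16}+\epsilon^2\big)\le\tfrac23.$$
By Lemma 13, the two error probabilities sum to at least $\frac12e^{-2/3}>\frac14$. One of them is therefore at least $1/8$, and every error has regret at least $\epsilon$. ∎
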